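# Spaces of Theories with Efficient Non-redundant Refinement Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

A refinement search wastes effort whenever it generates a hypothesis equivalent to an earlier one. Under object identity, equivalence is NP-hard to recognize already for theories of two clauses. We show that this redundancy can nevertheless be removed completely.

Consider clauses built from $N$ candidate (flattened) literals. Order them by $\theta_{OI}$-subsumption or, for non-recursive function-free definitions, by OI-implication relative to a constant-free Datalog background theory. For any pruning test preserved by generalization, the theories of at most $k$ clauses that pass it can be listed, one per equivalence class, with delay $N^k\,\mathrm{poly}(N,k)$. Each pruning test and each saturation counts as one step, and memory grows with the output. For fixed $k$, a delay of order $N^k$ is necessary. Under ordinary $\theta$-subsumption the delay must be exponential even for $k=1$.

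The same method lists with polynomial delay the closed sets of a closure operator up to a given group of symmetries, and the lattices of at most $n$ elements up to isomorphism.

## 1 Motivation

When induction is treated as search, a refinement operator should reach every relevant hypothesis, and reach it only once. The first requirement leads to *ideal* operators and the second to *non-redundant* ones [Badea and Stanciu, 1999]. Both become harder to meet when whole theories are refined in order to escape the myopia of clause-by-clause covering [Bratko, 1999; Badea, 2001].

Fanizzi *et al.* [2003] studied ideal operators for theories under object identity. They left open how to obtain non-redundant operators in that framework, and how to guide refinement efficiently by heuristics. The obstacle is computational, since redundancy has three sources:

- clauses may differ by a renaming of variables;
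- their bodies may be equivalent because of the background knowledge;
- one clause of a theory may subsume another.

Detecting the first is as hard as graph isomorphism, which is why Cropper *et al.* [2025] settle for incomplete symmetry breaking. Detecting the third is NP-hard.

Earlier work handles these sources in part. The closest result is that of Ramon and Nijssen [2009], who list monotone classes of graphs up to isomorphism with polynomial delay. In our terms this is essentially the case of one function-free clause without background knowledge. Like Schmalz [1993], they replace isomorphism tests by stored isomorphisms and automorphism groups of smaller objects, and we take this idea from them. These methods compare a new object with its parents. With background knowledge, however, a clause can have exponentially many parents, of different sizes.

De Raedt and Ramon [2004] treat background knowledge by searching closed clauses, and Ganter and Reuter [1991] list closed sets up to symmetry. Neither gives polynomial delay for arbitrary symmetry groups. Quasi-polynomial canonical forms [Babai, 2019] deal with renaming, but not with subsumption inside a theory.

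The objective of this work is to remove all three sources together. The main results are the following.

1. Although no ideal operator for theories is computable in polynomial time unless NP = coNP (Proposition 3.1), there is one whose chains from the most general theory can be followed in amortized polynomial time per step (Theorem 3.1).
2. Under any pruning preserved by generalization, theories of at most $k$ clauses can be searched without redundancy with delay $N^k\,\mathrm{poly}(N,k)$ (Theorem 4.2). A lower bound matches the dependence on $k$ (Proposition 4.1).
3. Under ordinary $\theta$-subsumption no such result holds, even for single clauses (Theorem 4.1).

The positive results concern the two finite clause spaces of Section 2.2. They use no isomorphism or subsumption subroutine.

Section 2 presents the search spaces and the one structural property that we need. Section 3 shows how to follow a refinement chain. Section 4 constructs the non-redundant operators and gives two applications outside logic. Section 5 states what remains open.

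## 2 Generalization Models and Object Identity

We adopt the following bias [Esposito *et al.*, 2001].

**Assumption (Object Identity)** *Within a clause, distinct terms stand for distinct objects.*

Thus $C$ *$\theta_{OI}$-subsumes* $D$ if $C\sigma\subseteq D$ for a substitution $\sigma$ that keeps the terms of $C$, subterms included, pairwise distinct. A structure is an *OI-model* of a clause without constants or function symbols if the clause is true under every injective assignment of its variables. The resulting consequence relation is written $\models_{OI}$.

### 2.1 Refinement Systems

Permutations act on the right and are written as exponents.

**Definition 2.1** *A* refinement system *consists of a set $E$ of $N$ elements, a permutation group $\Gamma$ on $E$, a $\Gamma$-invariant subset of $E$ called the* root*, and a partial map $(X,e)\mapsto X\cdot e$, where $X\subseteq E$ and $e\in E$. Whenever $X\cdot e$ is defined, we require*
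$$X\subsetneq X\cdot e\subseteq E\qquad\text{and}\qquad X^g\cdot e^g=(X\cdot e)^g\quad\text{for all } g\in\Gamma .$$

The *states* are the sets reachable from the root. An *arc* is a pair $(X,e)$ with $X$ a state and $X\cdot e$ defined. Its *source* is $X$ and its *target* is $X\cdot e$.

We write $X\ge Y$, and say that $X$ *generalizes* $Y$, if some $Y^g$ is reachable from $X$. This is a partial order on the $\Gamma$-orbits of states, which we call *classes*. If $X>Y$, then $|X|<|Y|$. An *upset* is a set of classes closed under generalization.

An algorithm is given the root, at most $N^2$ generators of $\Gamma$, and a subroutine for $X\cdot e$. Each call of the subroutine counts as one step.

**Definition 2.2** *A* square *is a pair of paths, each of one or two arcs, with the same first state (its* base*) and the same last state. Its* sides *are the last arcs of the two paths. A system is* square-connected *if any two arcs with the same target are joined by a sequence of arcs in which consecutive ones are the sides of a square.*

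A *closure operator* is an extensive, monotone and idempotent map $\mathrm{cl}:2^E\to2^E$. It will represent the background knowledge. A second map, $\mathrm{adm}$, will say which literals may be added next.

**Proposition 2.1** *Let $\mathrm{cl}$ be a closure operator and let $\mathrm{adm}:2^E\to2^E$ be monotone, both commuting with $\Gamma$. Take $\mathrm{cl}(\emptyset)$ as the root, and put $X\cdot e=\mathrm{cl}(X\cup\{e\})$ for $e\in\mathrm{adm}(X)\setminus X$. This system is square-connected. For states $X,Y$, we have $X\ge Y$ iff $X^g\subseteq Y$ for some $g\in\Gamma$.*

**Proof:** For a word $e_1\dots e_t$, put $X_i=\mathrm{cl}(\{e_1,\dots,e_i\})$. Call the word *legal* if $e_i\in\mathrm{adm}(X_{i-1})$ for all $i$. The steps of a legal word with $X_i\ne X_{i-1}$ form a path from the root. Conversely, every path from the root spells a legal word.

*(square-connected)* Take two arcs with target $X$. They are the last arcs of legal words $w$ and $w'$. By monotonicity, every shuffle of $w$ and $w'$ is legal and ends in $X$. The word $ww'$ has the same last arc as $w$, and $w'w$ has the same last arc as $w'$.

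We can pass from $ww'$ to $w'w$ through shuffles, exchanging two adjacent letters at a time. An exchange at positions $i,i+1$ changes no state except possibly $X_i$. If $X_{i-1}=X$ or $X_{i+1}\ne X$, the last arc is unchanged. Otherwise the two orders trace two paths of one or two arcs from $X_{i-1}$ to $X$. The old and new last arcs are then the sides of a square.

*(order)* Reachability implies inclusion. Conversely, let $X\subsetneq Y$ be states. In a legal word ending in $Y$, take the first letter $e\notin X$. The closure of the preceding letters lies in $X$, so $e\in\mathrm{adm}(X)$ and $X\cdot e\subseteq Y$. Repeating this step reaches $Y$. ∎

A system may be restricted to a non-empty upset by deleting the arcs that leave it. This preserves the order and square-connectedness, because every path to a remaining state remains.

### 2.2 $\theta_{OI}$-subsumption and OI-implication

We consider two spaces of clauses. In both, $N$ is polynomial in $n$ and in the size of the signature when arities are bounded.

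**The subsumption space.** This space contains all clauses over a finite signature that have at most $n$ distinct terms. Function symbols and recursion are allowed. We represent clauses in flattened form [Rouveirol, 1994].

Let $E$ consist of the literals $\pm p(i_1,\dots,i_a)$ and the equations $i=f(i_1,\dots,i_a)$ over the nodes $1,\dots,n$. Constants count as nullary functions. The group $\Gamma$ permutes the nodes, and $\mathrm{cl}$ is the identity. Every literal is admissible. An equation is admissible at $X$ when its left side occurs in $X$. We restrict the system to the upset of states whose equations are acyclic, have distinct left sides and have distinct right sides.

In such a state, a node without an equation denotes its own variable, and the other nodes denote the terms given by their equations. By induction on depth, distinct nodes denote distinct terms. Every clause of the space is obtained by adding its literals and then its equations from the outside in.

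If $X^g\subseteq Y$, substitute for each variable node $i$ of $X$ the term at $i^g$ in $Y$. This sends the term at every node $j$ to the term at $j^g$, so it witnesses $\theta_{OI}$-subsumption. Conversely, a witnessing substitution induces an injection of nodes preserving literals and equations, and this injection extends to a permutation. Hence $\ge$ is $\theta_{OI}$-subsumption.

**The relative implication space.** Here there are no constants or function symbols. Fix a head $h=h(u_1,\dots,u_r)$ with distinct variables, and further variables $v_1,\dots,v_n$, where $n\ge1$. Let $E$ be the set of atoms over these variables whose predicate is not that of the head. The group $\Gamma$ permutes the $v_i$, and a set $X\subseteq E$ stands for the clause $h\leftarrow X$.

The background theory $B$ is a finite, possibly recursive, definite program that does not mention the head predicate. In each clause of $B$, every variable of the head occurs in the body. The *saturation* $\mathrm{cl}(X)$ is the least superset of $X$ closed under the injective instances of $B$. It is computable in polynomial time if the clauses of $B$ have a bounded number of variables.

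Saturation introduces no variables, so $h\leftarrow X$ and $h\leftarrow\mathrm{cl}(X)$ are equivalent relative to $B$. We may take $\mathrm{adm}(X)=E$. Alternatively, we may impose mode declarations by admitting an atom only when its input variables occur in $X$ or in $h$.

**Proposition 2.2** *In this space, let $T$ be a set of states and $Y$ a state. Then $B\cup T\models_{OI}h\leftarrow Y$ iff $X\ge Y$ for some $X\in T$.*

**Proof:** If $X^g\subseteq Y$, then $h\leftarrow Y$ contains a variant of $h\leftarrow X$, and so follows from it.

For the converse, take the structure whose objects are the $u_i$ and $v_i$ and whose body facts are $Y$. Let the head predicate hold everywhere except at $(u_1,\dots,u_r)$. This is an OI-model of $B$ that falsifies $h\leftarrow Y$. It therefore falsifies some $h\leftarrow X$ with $X\in T$. The falsifying assignment is injective, fixes the $u_i$ and maps $X$ into $Y$. It extends to an element of $\Gamma$. ∎

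**Example 2.1** Let $B$ say that $p$ is transitive, and let $Z=\{p(v_1,v_2)\}$. Adding $p(v_2,v_3)$ gives a three-element chain in one step. Adding $p(v_1,v_3)$ and then $p(v_2,v_3)$ gives it in two. These paths form a square. It identifies refinements of two inequivalent clauses without comparing the refinements themselves.

## 3 Theory Refinement and Object Identity

A *theory* is a set of states. We write $T\ge T'$ if every member of $T'$ is generalized by a member of $T$. Two theories are *equivalent* if each generalizes the other. In the relative implication space, Proposition 2.2 shows that this is logical equivalence relative to $B$.

A theory is *reduced* if its members are pairwise incomparable. Every theory is equivalent to a reduced one, obtained by keeping one state from each of its most general classes. This reduced form is unique as a set of classes. We write $\top$ for the theory consisting of the root.

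### 3.1 Properties of the Refinement Operators

**Definition 3.1** *A* downward refinement operator *assigns to each theory $T$ a set $\rho(T)$ of theories that $T$ generalizes. It is* ideal *if it is:*

- locally finite*: $\rho(T)$ is finite and computable;*
- proper*: no member of $\rho(T)$ is equivalent to $T$;*
- complete*: whenever $T>T'$, a chain of refinements leads from $T$ to a theory equivalent to $T'$.*

*It is* non-redundant *on a set $K$ of theories if exactly one chain leads from $\top$ to each equivalence class of $K$.*

**Definition 3.2** *A* pruning *of a space of theories is a subset $K$ closed under generalization within that space. It is given by a membership test that counts as one step. To* list *$K$ is to output one reduced theory from each of its equivalence classes. The* delay *is the longest time before the first output, between two outputs, or after the last.*

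A typical pruning asks that the theory cover at least a given number of positive examples. All algorithms in this paper are deterministic.

We use a standard buffering argument [Capelli and Strozecki, 2021]. Suppose that a bound $d$ is known such that, whenever an algorithm has found $t$ outputs, it has used at most $(t+1)d$ steps. Put the outputs in a queue and release one every $d+1$ steps. The queue is not empty when an output is due, so the delay is $O(d)$. The order of the outputs is preserved.

Refining a theory from scratch is intractable, whichever ideal operator is chosen.

**Proposition 3.1** *Consider the relative implication spaces with a nullary head, one binary predicate and $B=\emptyset$. Equivalence of theories with at most two clauses is NP-hard. Unless NP = coNP, no algorithm computes ideal operators for these spaces in time polynomial in $n$ and $|T|$.*

**Proof:** The states are the digraphs on $n$ vertices. Let $G$ be one of them and let $H$ be a directed $n$-cycle. Then $T=\{H,G\}$ is equivalent to $\{H\}$ iff $G$ is Hamiltonian.

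If $G$ is not Hamiltonian, completeness gives some $T'\in\rho(T)$ with $T'\ge\{H\}$. If $G$ is Hamiltonian, properness excludes such a $T'$. Since $\ge$ is in NP, a polynomial-time $\rho$ would put non-Hamiltonicity in NP. ∎

### 3.2 Minimal Refinements without Isomorphism Tests

The *frontier* $\mathrm{Fr}(I)$ of an upset $I$ consists of the classes outside $I$ all of whose strict generalizations are in $I$. It is the negative border of Mannila and Toivonen [1997]. To *expand* a frontier class is to add it to $I$.

Frontiers are exactly the reduced theories. Indeed, if $I(T)$ is the upset of classes that no member of $T$ generalizes, then $\mathrm{Fr}(I(T))$ is the reduced form of $T$. Moreover, $T\ge T'$ iff $I(T)\subseteq I(T')$. When $I\subsetneq I'$, a most general class of $I'\setminus I$ lies in $\mathrm{Fr}(I)$. So expanding one clause of a theory defines an ideal operator.

**Theorem 3.1** *In a square-connected system, the frontier can be maintained under any sequence of expansions that starts from $I=\emptyset$, even one chosen adaptively. The algorithm reports exactly one representative for each class entering the frontier. The first $t$ expansions take time $t\cdot\mathrm{poly}(N)$.*

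We first describe the data structure.

**Stored objects.** Each class in $I\cup\mathrm{Fr}(I)$ has a representative, kept with at most $N^2$ generators of its stabilizer in $\Gamma$. We store all arcs whose source, and all squares whose base, is the representative of a class in $I$.

A stored arc $\alpha$ is *resolved* if the class of its target is in $I\cup\mathrm{Fr}(I)$. In that case we also keep an element $\tau(\alpha)\in\Gamma$ that maps the target to its representative.

**Ready paths.** A path $p$ of a stored square is *ready* if the source of its last arc belongs to a class in $I$. For a ready path, put $g_p=1$ if $p$ has one arc. If it has two, put $g_p=\tau(\alpha)$, where $\alpha$ is the first. The image of the last arc under $g_p$ is a stored arc, which we denote by $[p]$.

**The graph.** Form a graph on the stored arcs, with edges labelled by elements of $\Gamma$:

- (a) for each stored arc $\alpha$ and each generator $s$ of the stabilizer of its source, an edge from $\alpha$ to $\alpha^s$ labelled $s$;
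- (b) for each stored square $(p,q)$ with both paths ready, an edge from $[p]$ to $[q]$ labelled $g_p^{-1}g_q$.

A stored square in which only the path $p$ is ready is said to *block* $[p]$.

An edge may be traversed backwards with the inverse label. The label of a walk is the product of the labels along it. By construction, the label of a walk from $\alpha$ to $\beta$ maps the target of $\alpha$ to the target of $\beta$. The next lemma gives the converse at the moment when it is needed.

**Lemma 3.1** *Let $\alpha$ be a stored arc with target $X$. The component of $\alpha$ contains no blocked arc iff all strict generalizations of $X$ are in $I$. In that case, whenever $g\in\Gamma$ maps $X$ to the target of a stored arc $\beta$, there is a walk from $\alpha$ to $\beta$ with label $g$.*

**Proof:** Suppose that a square blocks an arc of the component. Its last state is in the class of $X$. Its unready path then passes through a strict generalization of $X$ outside $I$.

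Now suppose that the component has no blocked arc. Call an arc $\gamma$ with target $X$ *good* if, for some $g\in\Gamma$, the arc $\gamma^g$ is stored and there is a walk from $\alpha$ to $\gamma^g$ with label $g$. Clearly $\alpha$ is good.

If $\gamma$ is good, such a walk exists for *every* $g'$ for which $\gamma^{g'}$ is stored. Indeed, the sources of $\gamma^g$ and $\gamma^{g'}$ are representatives of the same class, so they coincide. Thus $g^{-1}g'$ stabilizes this source, and the walk can be extended by edges of type (a) with total label $g^{-1}g'$.

Let $\gamma$ and $\delta$ be the sides of any square, with $\gamma$ good. The class of the source of $\gamma$ is in $I$. The base of the square generalizes that source, so its class is in $I$ too. Choose $f\in\Gamma$ mapping the base to its representative. Applying $f$ gives a stored square $(p,q)$ with sides $\gamma^f$ and $\delta^f$.

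The path $p$ is ready and $[p]=\gamma^{fg_p}$. So there is a walk from $\alpha$ to $[p]$ with label $fg_p$. Since $[p]$ is not blocked, $q$ is ready. The edge of type (b) extends the walk to $[q]=\delta^{fg_q}$, with label $fg_q$. Hence $\delta$ is good.

By square-connectedness, every arc with target $X$ is good. In particular, the sources of these arcs belong to classes in $I$. Every strict generalization of $X$ generalizes one of these sources, so it is in $I$ as well.

Finally, if $g$ maps $X$ to the target of $\beta$, then $\beta^{g^{-1}}$ is good. This gives the required walk. ∎

**Proof of Theorem 3.1:** Initially the frontier contains only the root, whose stabilizer is $\Gamma$. We maintain the components of the graph in a union–find structure, with a count of the blockings in each component.

*(update)* To expand the class with representative $R$, store the arcs and squares that start at $R$. An older path becomes ready exactly when it has two arcs and the first ends in the class of $R$. Such first arcs are already resolved, and we keep a list of them with $R$. Add the resulting edges and update the counts.

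*(new frontier classes)* A class that now enters the frontier is the class of the target of an arc from $R$. Otherwise some class strictly between it and $R$ would have entered $I$ before $R$ did. Conversely, the targets of the arcs from $R$ were outside $I\cup\mathrm{Fr}(I)$ before this expansion.

By Lemma 3.1, the new frontier classes therefore correspond bijectively to the unblocked components that contain an arc from $R$. Each such component contains all stored arcs into its class. No further arc into that class is stored later, since all its strict generalizations are already in $I$.

*(representatives)* In each such component choose an arc $\alpha$, and take its target $X$ as the representative. Build a spanning tree, and let $g_\beta$ be the label of the tree path from $\alpha$ to $\beta$. Set $\tau(\beta)=g_\beta^{-1}$.

For each edge from $\beta$ to $\beta'$ with label $g$, form the element $g_\beta\,g\,g_{\beta'}^{-1}$. These elements generate the group of labels of closed walks at $\alpha$. By Lemma 3.1, this group is the full stabilizer of $X$. A list of permutations of $N$ points can be reduced to at most $N^2$ generators of the same group, in time $\mathrm{poly}(N)$ per permutation [Furst *et al.*, 1980]. This restores the data structure.

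*(time)* Each expansion stores at most $N$ arcs, $N^3$ edges of type (a) and $(N+N^2)^2$ squares. A square is handled when it is stored and at most twice afterwards. A component is traversed once, when its class enters the frontier. There are at most $2^N$ states, so each dictionary or union–find operation costs $\mathrm{poly}(N)$. The total is $t\cdot\mathrm{poly}(N)$. ∎

Since the order of the expansions is free, a heuristic can choose it.

**Corollary 3.1** *In a square-connected system, let a score on classes never increase under specialization. Then the classes can be listed in order of non-increasing score, with polynomial delay and with each class scored once. Evaluating or comparing scores counts as one step.*

**Proof:** Every class outside $I$ is generalized by a frontier class. So the best remaining score is attained on the frontier. Repeatedly output and expand a best frontier class, and buffer the outputs. ∎

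## 4 Non-redundant Operators for Theories

We begin by showing that object identity matters. The proof uses the familiar contrast between oriented paths of heights three and four in the homomorphism order (see [Nešetřil and Zhu, 1996]).

**Theorem 4.1** *Consider single clauses with a fixed nullary head, one binary body predicate and at most $n=2m+5$ variables, ordered by ordinary $\theta$-subsumption. There is a pruning with at most $n$ equivalence classes on which any algorithm that lists all prunings correctly makes at least $2^m$ tests.*

**Proof:** Clauses are digraphs, and $\theta$-subsumption is homomorphism. Let $K_0$ consist of the digraphs whose vertices can be given levels in $\{0,1,2,3\}$ so that each edge goes up one level. This set is closed under generalization.

*(few classes)* A connected member spanning two or three levels contains a directed path across them, and is equivalent to it.

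In a connected member spanning four levels, take a shortest undirected path $z_0,\dots,z_d$ from level 0 to level 3. Its levels are $0,1,2,1,2,\dots,2,3$. Let $\ell(v)$ be the distance from $v$ to level 0. Send each vertex $v$ of level $0,1,2,3$ to
$$z_0,\qquad z_{\min(\ell(v),\,d-2)},\qquad z_{\min(\ell(v),\,d-1)},\qquad z_d,$$
respectively. This is a homomorphism onto the path. The same formula maps a longer path of this form onto a shorter one.

All these paths therefore form a chain, so every non-empty member of $K_0$ is equivalent to one of them. Each is determined by its number of edges. Counting the empty digraph, $K_0$ has at most $n$ classes.

*(many tests)* For $w\in\{1,3\}^m$, let $P_w$ be the oriented path on $n$ vertices with levels
$$0,1,2,w_1,2,w_2,2,\dots,w_m,2,3,4 .$$
These paths are pairwise non-isomorphic and lie outside $K_0$.

Suppose that a digraph on at most $n$ vertices maps to $P_w$. If its image misses an edge, the digraph is in $K_0$, since that edge separates level 0 from level 4. Otherwise the map is an isomorphism. Hence $K_0$ together with the copies of $P_w$ is also a pruning. To distinguish it from $K_0$, an algorithm must test a copy of $P_w$. This applies to every $w$. ∎

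### 4.1 Theories with at Most $k$ Clauses

The theories along a chain of expansions may be very large, whereas learners usually bound the number of clauses. We now search that bounded space directly. For $k\ge1$, put
$$M=\sum_{j\le k}\binom Nj\le N^k+1 .$$

**Theorem 4.2** *In a square-connected system, every pruning $K$ of the theories with at most $k$ members can be listed with delay $M\cdot\mathrm{poly}(N,k)$. The search follows a locally finite, proper downward operator that is non-redundant on $K$. In particular, this holds in both spaces of Section 2.2.*

From now on we treat the members of a theory as classes. For a list $L$ of classes, let $L_{<s}$ consist of its members of size less than $s$. The *profile* of $L$ is $(c_0,\dots,c_N)$, where $c_s$ counts its members of size $s$, with repetitions. We say that $L$ *precedes* $L'$ if its profile is lexicographically larger.

**Lemma 4.1** *Let $T\in K$ be reduced and different from $\top$. Then some reduced $T'\in K$ precedes $T$, and $T$ arises from $T'$ by replacing one member $C$ with the targets of a set of arcs from $C$.*

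**Proof:** If $T$ is empty, take $T'=\top$ and no arcs. Otherwise, among the strict generalizations of members of $T$, choose $C$ of the largest size. Put $Z=\{D\in T: C>D\}$.

By the choice of $C$, every member of $Z$ is reached from $C$ by a single arc. No member of $T$ generalizes $C$, since $T$ is reduced. So $T'=(T\setminus Z)\cup\{C\}$ is reduced. It has at most $k$ members and generalizes $T$, so it is in $K$. It precedes $T$ because $C$ is smaller than all members of $Z$. ∎

**Lemma 4.2** *Let $L$ be a list of at most $k$ classes forming a theory in $K$. Let $C\in L$ and $Y>C$. Suppose that the members of $L_{<|C|}$ are distinct and incomparable, and that none of them generalizes $Y$. Then some reduced $U\in K$ precedes $L$, contains $Y$, and satisfies $U_{<|Y|}=L_{<|Y|}$.*

**Proof:** Replace $C$ by $Y$ and let $U$ be the reduced form of the result. Then $U\in K$. By hypothesis, $Y$ and the members of $L$ of size at most $|Y|$ are distinct and incomparable. Larger classes cannot generalize them, so they all survive reduction. The profiles of $U$ and $L$ thus agree below $|Y|$, and that of $U$ is larger at $|Y|$. ∎

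**Proof of Theorem 4.2:** If $\top\notin K$, then $K$ is empty. Otherwise start the algorithm of Theorem 3.1 and accept $\top$. To *accept* a theory $T$, do the following.

1. Record and output $T$, and expand those of its members not yet expanded.
2. For each $Y\in T$, enter the pair $(T_{<|Y|},Y)$ in a dictionary $\mathcal D$.
3. For each $C\in T$ and each set of at most $k-|T|+1$ arcs from its representative, form a *candidate* by replacing $C$ with the targets of these arcs. Put it in a priority queue ordered by precedence.

The profile of a candidate is known even if its arcs are not yet resolved. While the queue is non-empty, remove a first candidate $L$ and make the following checks in order. Discard $L$ at the first failure, and accept it if there is none.

- (i) All its arcs are resolved. Its members are then known classes in $I\cup\mathrm{Fr}(I)$.
- (ii) These classes are distinct, and $L$ has not been accepted before.
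- (iii) $L\in K$.
- (iv) $L$ is reduced.

We prove the following invariant by induction on the removals, together with the correctness of our implementation of (iv).

> When $L$ is removed, every reduced theory in $K$ that precedes $L$ has been accepted.

*(check (iv))* Call $Y$ a *predecessor* of $C$ if some arc leads from class $Y$ to class $C$. When $C$ enters the frontier, its predecessors are the sources of the arcs in its component. We store them without repetition, grouped by size.

Examine the members $C$ of $L$ in order of size, so that the smaller members are already known to be incomparable. A member of $L$ strictly generalizes $C$ iff it generalizes a predecessor of $C$. First check, with at most $k$ lookups, whether a member of $L$ is itself a predecessor of $C$. If so, $L$ is not reduced. If not, every predecessor $Y$ of $C$ satisfies
$$(L_{<|Y|},Y)\in\mathcal D\iff\text{no member of }L\text{ generalizes }Y. \tag{1}$$
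For the forward direction, the pair is part of a reduced theory, and only a smaller member could generalize $Y$. The reverse direction follows from Lemma 4.2 and the invariant.

For each size $s<|C|$, scan the predecessors of size $s$ using (1), and stop at the first failed lookup. The scan decides whether a member of $L_{<s}$ generalizes one of these predecessors. Its answer depends only on $(L_{<s},C,s)$. We store the answer under this key and never repeat the scan.

*(complete)* Suppose that a removed candidate $L$ is reduced and in $K$. By Lemma 4.2 and the invariant, every strict generalization of one of its members occurs in an accepted theory, and so has been expanded. Hence $L$ passes (i), and it is accepted now or was accepted earlier.

Suppose that the invariant first fails at some removal. Among the theories witnessing the failure, choose $T$ earliest in precedence. The theory $T'$ of Lemma 4.1 has been accepted, so $T$ has been placed in the queue. Since $T$ precedes the present candidate, it was removed earlier. It was therefore accepted, a contradiction. The same argument shows that every reduced theory in $K$ has been accepted when the queue becomes empty.

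*(non-redundant)* Let $\rho(T)$ consist of the theories accepted as candidates of $T$. They are reduced, different from $T$ and generalized by $T$, so $\rho$ is proper. By (ii), each reduced theory in $K$ other than $\top$ belongs to exactly one $\rho(T)$.

*(delay)* When $t$ theories have been accepted, there have been at most $kt$ expansions and at most $ktM$ candidates. Apart from the successful lookups in the scans, each candidate costs $\mathrm{poly}(N,k)$.

The dictionary $\mathcal D$ has at most $kt$ entries. An entry $(S,Y)$ is found only in scans with a key $(S,C,|Y|)$ such that $Y$ is a predecessor of $C$. There are at most $N$ such classes $C$, and each scan runs once. So there are at most $Nkt$ successful lookups in all.

The total time is $tM\cdot\mathrm{poly}(N,k)$, and buffering gives the stated delay. ∎

For $k\le N/2$ we have $M\le(k+1)\binom Nk$. The following bound then shows that the delay is optimal up to a factor polynomial in $N$ and $k$.

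**Proposition 4.1** *For $1\le k\le N$, any algorithm that lists all prunings of the theories with at most $k$ members has worst-case delay at least $\frac12\binom Nk$. This holds already for propositional clauses without background knowledge.*

**Proof:** Let $E$ be a set of $N$ propositional atoms, and let $K_0$ consist of the theories equivalent to $\top$. For each $k$-element set $A\subseteq E$, put $T_A=\{\{a\}:a\in A\}$.

A theory with at most $k$ members that generalizes $T_A$ either equals $T_A$ or contains the root. So $K_0\cup\{T_A\}$ is a pruning. On $K_0$ the algorithm must therefore test every $T_A$, while producing a single output. ∎

### 4.2 Theories with Any Number of Clauses

Without a bound on the number of clauses, the natural parameter is the size of the theories listed.

**Theorem 4.3** *In a square-connected system, every pruning of the space of all theories can be listed with delay and memory polynomial in $N$ and $S$. Here $S$ is the largest number of members of a theory listed so far.*

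**Proof:** Search the upsets depth first, starting from $\emptyset$. At each node $I$, some frontier classes are *frozen*, and initially none is. Order the others as $C_1,\dots,C_m$ by non-decreasing size. The $i$-th child expands $C_i$ and additionally freezes $C_1,\dots,C_{i-1}$. Output $\mathrm{Fr}(I)$ if it passes the test, and otherwise abandon the subtree.

*(complete and non-redundant)* Let $I'\supsetneq I$ be an upset avoiding the frozen classes. It contains some $C_i$, and the least such $i$ determines the only child that can lead to it. By induction, each upset occurs exactly once in the full tree. The ancestors of a theory generalize it, so no theory that passes the test is lost.

*(resources)* Along a branch, classes are expanded in non-decreasing order of size. So all members of $I$ of a given size were in the frontier together just before the first of them was expanded. That frontier has been output, and hence $|I|\le(N+1)S$.

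The current branch thus has length at most $(N+1)S$, and each listed theory has at most $S$ children. Only polynomially many nodes are visited between two outputs. Store only the choices along the branch, and rebuild each node by Theorem 3.1. ∎

### 4.3 Other Search Spaces

Proposition 2.1 does not mention clauses, so it also applies to the problem of Ganter and Reuter [1991].

**Corollary 4.1** *Given a closure operator on $N$ points by a subroutine, and generators of a permutation group commuting with it, one closed set from each orbit can be listed with polynomial delay.*

**Proof:** Apply Proposition 2.1 with $\mathrm{adm}(X)=E$, and then Corollary 3.1 with a constant score. ∎

Instances include the flats of a matroid given by its rank function, and the faces of a polytope given by its vertex–facet incidences, each up to a given group of symmetries.

Square-connectedness also holds in spaces that are not presented by a single closure operator. Finite lattices are usually generated by orderly algorithms [Heitzig and Reinhold, 2002], and we know of no earlier polynomial bound on the delay.

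**Theorem 4.4** *The lattices with at most $n$ elements can be listed, one per isomorphism class, with delay polynomial in $n$.*

**Proof:** Apart from the one-element lattice, removing the top element gives a bijection with the non-empty finite meet-semilattices. So it suffices to list these.

Call a subset $D$ of a finite meet-semilattice an *ideal* if $D\cap{\downarrow}y$ is a principal down-set for every element $y$. The ideals are closed under intersection, and include the whole semilattice. They are exactly the sets over which a new maximal element can be placed so that the result is a meet-semilattice.

*(the system)* The states are the meet-semilattices with least element $0$ on subsets of $\{0,\dots,n-2\}$, written as sets of pairs. The root is $\{(0,0)\}$, and $\Gamma$ permutes the non-zero points. Write $D_m$ for the set of elements strictly below $m$. A state $L$ has two kinds of arcs, each acting *at* a point $m\ne0$.

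- If $m\notin L$, the letter $(m,m)$ adds $m$ as a maximal element with $D_m=\{0\}$.
- If $m$ is maximal and $x\in L$ satisfies $x\not\le m$, the letter $(x,m)$ replaces $D_m$ with the least ideal of $L-m$ containing $D_m\cup\{x\}$.

Every such semilattice is reachable, by induction on its size. We check square-connectedness at a state $L$.

*(arcs at the same point)* If $D_m=\{0\}$, there is only one arc into $L$ at $m$. Otherwise the arcs into $L$ at $m$ are the arcs into $D_m$ in the closure system of ideals of $L-m$. These are connected by Proposition 2.1.

*(arcs at different points)* Let $\alpha$ and $\beta$ enter $L$ at distinct maximal elements $m$ and $m'$, from sources $L_\alpha$ and $L_\beta$. For $W\subseteq D_m$ we have
$$W\cap{\downarrow}m'=W\cap{\downarrow}(m\wedge m').$$
So $W$ is an ideal of $L-m$ iff it is an ideal of $L-m-m'$. The same holds with $L_\beta$ in place of $L$, trivially so if $m'\notin L_\beta$. Thus $L-m$ and $L_\beta-m$ have the same ideals inside $D_m$.

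It follows that undoing $\alpha$ in $L_\beta$ gives a state $Z$, from which the letter of $\alpha$ leads back to $L_\beta$. This is immediate if $\alpha$ creates $m$, and otherwise follows from the equality of ideals. By symmetry, the letter of $\beta$ leads from the same $Z$ to $L_\alpha$. Hence $\alpha$ and $\beta$ are the sides of a square with base $Z$.

The classes of this system are the isomorphism classes, so Corollary 3.1 applies. ∎

## 5 Conclusions

Under object identity, theories with a fixed number of clauses can be searched without redundancy with polynomial delay. This holds for $\theta_{OI}$-subsumption on clauses with a bounded number of terms, and for OI-implication between non-recursive definitions relative to Datalog background knowledge. It answers the question of Fanizzi *et al.* [2003] on non-redundant operators for these spaces. The equivalence tests remain hard in isolation, but the more general hypotheses already visited contain their answers.

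Three limitations remain. The bounds count coverage tests as single steps, so they measure the cost of generating hypotheses and not of evaluating them. Except in Theorem 4.3, memory grows with the number of outputs, and we do not know whether Theorem 4.2 holds with memory polynomial in $N$ for fixed $k$. Finally, recursive theories are handled only up to $\theta_{OI}$-equivalence, and an equally efficient search up to OI-implication is open.
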